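\documentclass[letterpaper, 11pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}


\begin{document}

\title{On the Capacity Region of Memoryless Noncoherent Rayleigh-Fading Interference Channels to Within One Bit per User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The memoryless noncoherent Rayleigh-fading interference channel with $K$ single-antenna transmitter--receiver pairs is considered. It is shown that treating interference as noise, combined with time sharing, achieves the capacity region to within one bit per user, for every $K$, every matrix of average link gains, and all average and peak power constraints. The result follows from a sharp inequality: the output of a noncoherent Rayleigh-fading channel creates at most one bit of dependence between two independent inputs. An explicit approximation of the region, with a gap of order $\log K$, and the limiting shape of the region at high signal to noise ratio (SNR) are then derived. For peak-limited inputs and interference below a small explicit threshold which does not depend on $K$, the same scheme is shown to achieve the sum capacity exactly. In that regime, two mass points per transmitter suffice whenever no peak SNR exceeds $0\;\mathrm{dB}$.
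\end{abstract}

\section{Introduction}

When fading varies too quickly to be estimated, a wireless link has to be operated without knowledge of its propagation coefficient at either end. The basic model for this situation is the memoryless noncoherent Rayleigh-fading channel. Under an average power constraint, Abou-Faycal \textit{et al.}~\cite{abou} proved that its optimal input magnitude takes finitely many values. Taricco and Elia~\cite{taricco} and Lapidoth and Moser~\cite{moser} showed that its capacity grows double-logarithmically with the signal to noise ratio (SNR). De la Kethulle de Ryhove, Marina, and \O ien~\cite{source} expressed the mutual information in closed form for inputs with two mass points, and applied the result to the capacity at low SNR.

The formula in~\cite{source} originated in a multiuser question, namely that of the capacity region of a multiple-access channel without channel state information~\cite{marina}. With one receiver, that region has a standard single-letter description. Much less is known when several receivers are present and each user disturbs the others. The closest earlier work is due to Lapidoth~\cite{lapidoth}, who proved that the total throughput of a fixed noncoherent network is an integer multiple of $\log\log \mathrm{SNR}$, up to a bounded term which depends on the network. Sebastian and Diggavi~\cite{sebastian} obtained achievable generalised degrees of freedom for two interfering users when the fading is constant over at least two symbols.

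For Gaussian interference channels with known coefficients, two kinds of results are central. Firstly, Etkin, Tse, and Wang~\cite{etw} found the two-user capacity region to within one bit (see also~\cite{telatar}). Treating interference as noise is approximately optimal for two users if the inputs have a discrete component~\cite{dytso}, and for $K$ users under a condition on the gains~\cite{geng}. Secondly, treating interference as noise achieves the sum capacity exactly when the interference is weak enough~\cite{shang, motahari, annapureddy}. Exact results of this kind also exist for certain two-user discrete memoryless channels~\cite{liu}, including those close to a regular interference-free channel~\cite{qu}. We are not aware of a result of either kind for the noncoherent channel with interference in both directions, even for two users.

In this paper, we establish both kinds of results for the memoryless noncoherent Rayleigh-fading interference channel with any number $K$ of single-antenna users. Our main result (Theorem~\ref{th:onebit}) is that treating interference as noise, with time sharing, loses at most one bit per user anywhere in the capacity region. It needs no assumption on the gains or the powers. Rate splitting, interference decoding, and interference alignment can thus together be worth no more than one bit per user, however large the network. Theorem~\ref{th:sinr} gives a coarser but explicit description of the region, from which its shape at high SNR follows.

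Since noncoherent rates grow slowly, a gap of one bit is informative only at high SNR. We therefore complement it with an exact result (Theorem~\ref{th:exact}). For peak-limited inputs and sufficiently weak interference, treating interference as noise achieves the sum capacity. If in addition no peak SNR exceeds $0\;\mathrm{dB}$, inputs with two mass points are enough.

Sec.~\ref{sec:cm} describes the channel model. Sec.~\ref{sec:onebit} is devoted to the approximations of the capacity region, Sec.~\ref{sec:exact} to the exact sum capacity, and Sec.~\ref{sec:conclusions} to our conclusions. Three technical lemmas are proved in the appendices.

\section{Channel Model}
\label{sec:cm}

At time $k$, receiver $j \in \{1, \ldots, K\}$ observes
\begin{equation}
  V_{j,k} = \sum_{i=1}^K \sqrt{g_{ji}}\, A_{ji,k}\, U_{i,k} + W_{j,k},
\end{equation}
where $U_{i,k} \in \mathbb{C}$ is the symbol sent by transmitter $i$. The fading coefficients $A_{ji,k}$ and the noise samples $W_{j,k}$ are independent $\mathcal{N}_{\mathbb{C}}(0,1)$ variables whose values are known to no terminal. The average gains $g_{ji} \geq 0$, with $g_{jj} > 0$, are known to all.

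Let $S_i = |U_i|^2$ and $Y_j = |V_j|^2$, the time index being dropped. Given the inputs, $V_j$ is circularly symmetric Gaussian with variance $v = 1 + \sum_i g_{ji} S_i$. Hence $Y_j$ is a sufficient statistic, and it has the exponential density
\begin{equation}
  p(y|v) = \frac{1}{v}\, e^{-y/v}, \qquad y > 0.
\end{equation}

Transmitter $j$ has a message for receiver $j$. The messages are independent and uniformly distributed, and there is no feedback. Every codeword of transmitter $i$ must satisfy $\frac{1}{n}\sum_{k=1}^n S_{i,k} \leq P_i$ and $S_{i,k} \leq B_i$, where $0 < P_i < \infty$ and $0 < B_i \leq \infty$. The capacity region $\mathcal{C}$ is the closure of the set of rate vectors\footnote{All logarithms are natural and rates are in nats, so that one bit equals $\log 2$.} $R = (R_1, \ldots, R_K)$ achievable with vanishing average error probability.

We call $(Q, S_1, \ldots, S_K)$ an \emph{admissible input} if $Q$ takes finitely many values, the $S_i$ are independent given $Q$, $\E[S_i] \leq P_i$, and $0 \leq S_i \leq B_i$. Let $\mathcal{R}$ be the closure of the set of vectors $R$ such that, for some admissible input,
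\begin{equation}
  \label{eq:tin}
  0 \leq R_j \leq I(S_j; Y_j | Q), \qquad j = 1, \ldots, K.
\end{equation}
These are the rates obtained by treating interference as noise, with $Q$ as the time-sharing variable. The usual random coding argument~\cite[Ch.~6]{elgamal} gives $\mathcal{R} \subseteq \mathcal{C}$.

Conversely, let $R$ be achievable, and let boldface letters denote blocks of length $n$. By Fano's inequality there are codes, with independent $\bS_1, \ldots, \bS_K$, such that
\begin{equation}
  \label{eq:fano}
  n (R_j - \varepsilon_n) \leq I(\bS_j; \bV_j), \qquad \varepsilon_n \rightarrow 0.
\end{equation}
Each code induces an admissible input, in which $Q$ is uniform on $\{1, \ldots, n\}$ and $S_i = S_{i,Q}$. Write $S_{-j} = (S_i)_{i \neq j}$. By independence, $I(\bS_j; \bV_j) \leq I(\bS_j; \bV_j | \bS_{-j})$. As the channel is memoryless, the induced input therefore satisfies
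\begin{equation}
  \label{eq:outer}
  R_j - \varepsilon_n \leq I(S_j; Y_j | S_{-j}, Q), \qquad j = 1, \ldots, K.
\end{equation}
For a vector $R$ and a number $\delta$, we write $(R - \delta)^+$ for the vector with entries $\max\{R_j - \delta, 0\}$.

\section{The Capacity Region to Within One Bit}
\label{sec:onebit}

The bounds~(\ref{eq:tin}) and~(\ref{eq:outer}) differ by the dependence which the output creates between the desired signal and the interference. In this section we bound this quantity, and then draw the consequences for $\mathcal{C}$.

\subsection{A Sharp Bound for $I(T_1; T_2 | Y)$}

\begin{theorem}
\label{th:ineq}
Let $T_1$ and $T_2$ be independent positive random variables which are bounded away from zero and have finite means. Given $(T_1, T_2)$, let $Y$ have the density $p(y | T_1 + T_2)$. Then
\begin{equation}
  \label{eq:ineq}
  I(T_1; T_2 | Y) \leq \log 2,
\end{equation}
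and the constant $\log 2$ cannot be lowered.
\end{theorem}

The idea is that $Y$ mostly reflects the larger of $T_1$ and $T_2$, and that one bit suffices to say which is larger. Splitting according to the dominant term is also the starting point of~\cite{lapidoth}. The difficulty is to lose nothing when $T_1$ and $T_2$ are comparable, whatever their distributions. We achieve this by comparing the channel law with two overlapping kernels of product form.

\begin{proof}
Let $\mu_1$ and $\mu_2$ be the laws of $T_1$ and $T_2$, and let $\mu = \mu_1 \otimes \mu_2$. Define
\begin{equation}
  b(x) \triangleq \left\{ \begin{array}{ll} x e^{1-x} & \mbox{if } 0 < x \leq 1 \\ 1 & \mbox{if } x > 1, \end{array} \right.
\end{equation}
together with the following functions of $(t_1, t_2, y)$:
\begin{equation}
  \label{eq:kernels}
  \begin{array}{ll}
  q = p(y | t_1 + t_2), \qquad & u_1 = p(y|t_1)\, b(y/t_2), \\[2pt]
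  w = \max\{u_1, u_2\}, & u_2 = b(y/t_1)\, p(y|t_2).
  \end{array}
\end{equation}
Let $f(y) = \int q \, \ud\mu$ be the density of $Y$, and put
\[
  w_1(t_1, y) = \int w \, \ud\mu_2, \qquad w_2(t_2, y) = \int w \, \ud\mu_1, \qquad w_0(y) = \int w \, \ud\mu .
\]
By the assumptions on $T_1$ and $T_2$, all these functions have integrable logarithms when evaluated at $(T_1, T_2, Y)$.

Fix $y$ and $l \in \{1, 2\}$, and write $u_l = \phi(t_1) \chi(t_2)$. Since $u_l \leq w$, we have $w_1 \geq \phi \int \chi \, \ud\mu_2$. It follows that
\begin{equation}
  \int \frac{w\, u_l}{w_1 w_2} \, \ud\mu \leq \int \frac{\chi}{\int \chi \, \ud\mu_2} \cdot \frac{\int w \, \ud\mu_1}{w_2} \, \ud\mu_2 = 1.
\end{equation}
The joint law of $(T_1, T_2, Y)$ is $q \, \ud\mu \, \ud y$. Summing over $l$ and applying Jensen's inequality, we thus obtain
\begin{equation}
  \label{eq:step1}
  \E \log \frac{f\, w\, (u_1 + u_2)}{q\, w_1 w_2} \leq \log 2.
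\end{equation}

Mutual information is the smallest divergence from the joint law to a product law. Given $Y = y$, the joint law is $(q/f)\mu$, and we compare it with the product of the probability measures $(w_1/w_0)\mu_1$ and $(w_2/w_0)\mu_2$. Together with~(\ref{eq:step1}), this gives
\[
  I(T_1; T_2 | Y) \leq \E \log \frac{q\, w_0^2}{f\, w_1 w_2}
  \leq \log 2 + \E \log \frac{q^2}{w (u_1 + u_2)} + 2\, \E \log \frac{w_0}{f}.
\]
Since $\log x \leq x - 1$, we have $\E \log (w_0/f) \leq \int w_0 \, \ud y - 1$. Consequently $I(T_1; T_2|Y) \leq \log 2 + \E[J(T_1, T_2)]$, where
\begin{equation}
  \label{eq:J}
  J(t_1, t_2) \triangleq \int_0^\infty q \log \frac{q^2}{w (u_1 + u_2)} \, \ud y + 2 \int_0^\infty w \, \ud y - 2.
\end{equation}
The input distributions do not appear in $J$. Lemma~\ref{lem:J} in Appendix~A shows that $J \leq 0$ everywhere, which proves~(\ref{eq:ineq}).

To see that the constant is sharp, let $T_l = M^{L_l}$, where $M > 1$ and $L_1, L_2$ are independent and uniform on $\{1, \ldots, m\}$. Let $F \in \{-1, 0, 1\}$ be the sign of $L_1 - L_2$. Then
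\[
  I(T_1; T_2 | Y) \geq H(F|Y) - H(F | T_1, Y) - H(F | T_2, Y).
\]
By symmetry, $H(F|Y) \geq H(F \,|\, Y, |F|) = (1 - 1/m) \log 2$. The rule which guesses $F = 1$ if $Y < \sqrt{M}\, T_1$, and $F = -1$ otherwise, has an error probability tending to $1/m$ as $M \rightarrow \infty$. By Fano's inequality and symmetry, the last two entropies therefore vanish if we let first $M$ and then $m$ tend to infinity.
\end{proof}

\subsection{Application to the Capacity Region}

\begin{theorem}
\label{th:onebit}
For the channel of Sec.~\ref{sec:cm}, with any number of users, any gains, and any power constraints,
\begin{equation}
  R \in \mathcal{C} \quad \Longrightarrow \quad (R - \log 2)^+ \in \mathcal{R} \subseteq \mathcal{C}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the admissible input in~(\ref{eq:outer}). For a given $j$, put $T_1 = \frac{1}{2} + g_{jj} S_j$ and $T_2 = \frac{1}{2} + \sum_{i \neq j} g_{ji} S_i$. Given any value of $Q$, the triple $(T_1, T_2, Y_j)$ satisfies the assumptions of Theorem~\ref{th:ineq}. Hence
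\begin{align*}
  I(S_j; Y_j | S_{-j}, Q) &= I(T_1; Y_j | T_2, Q) \\
  &= I(T_1; Y_j | Q) + I(T_1; T_2 | Y_j, Q) \leq I(S_j; Y_j | Q) + \log 2.
\end{align*}
This holds for all $j$ with one and the same input, so that $(R - \varepsilon_n - \log 2)^+ \in \mathcal{R}$. Since $\mathcal{R}$ is closed, the theorem follows.
\end{proof}

The gap does not grow with $K$ because all the interferers act through the single variable $T_2$. Note that the sharpness in Theorem~\ref{th:ineq} concerns the difference between~(\ref{eq:tin}) and~(\ref{eq:outer}) for a given input. We do not claim that the distance between $\mathcal{R}$ and $\mathcal{C}$ can reach a full bit.

\subsection{An Explicit Approximation and the High-SNR Limit}

At the price of a larger gap, the optimisation over input distributions can be replaced by a choice of power levels. For $s \in [0, \infty)^K$ and $x \geq 0$, let
\begin{equation}
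  \Gamma_j(s) \triangleq \frac{g_{jj} s_j}{1 + \sum_{i \neq j} g_{ji} s_i}, \qquad c(x) \triangleq \log\big(1 + \log(1 + x)\big).
\end{equation}
A \emph{power schedule} is a random vector $\Pi$ taking finitely many values, with $\E[\Pi_i] \leq P_i$ and $0 \leq \Pi_i \leq B_i$. Let $\mathcal{S}$ be the closure of the set of vectors $R$ such that, for some power schedule, $0 \leq R_j \leq \E[c(\Gamma_j(\Pi))]$ for all $j$.

\begin{theorem}
\label{th:sinr}
If $R \in \mathcal{S}$, then $(R - \frac{5}{2})^+ \in \mathcal{C}$. If $R \in \mathcal{C}$, then $(R - 1 - \log(K+1))^+ \in \mathcal{S}$.
\end{theorem}

\begin{proof}
Let $\xi$ be exponential with mean one. We will use $h(\log \xi) = 1 + \gamma$, where $h$ is differential entropy and $\gamma$ is Euler's constant, and the elementary bound $\E|\log \xi| \leq 1 + 1/e$.

For the first claim, take $Q = \Pi$. Given $\Pi = s$, put $N_j = 1 + \sum_{i \neq j} g_{ji} s_i$ and $L_j = \log(1 + \Gamma_j(s))$. Choose $S_j \in [0, s_j]$ so that $\log(1 + g_{jj} S_j / N_j)$ is uniform on $[0, L_j]$. A receiver which knows $S_{-j}$ can add Gaussian noise until the variance of noise and interference equals $N_j$. Taking the logarithm of the resulting energy shows that
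\[
  I(S_j; Y_j | S_{-j}, \Pi = s) \geq \max\{0, \log L_j - 1 - \gamma\} \geq \log(1 + L_j) - \log(1 + e^{1 + \gamma}).
\]
By Theorem~\ref{th:ineq}, removing the conditioning on $S_{-j}$ costs at most $\log 2$. The claim follows since $\log 2 + \log(1 + e^{1+\gamma}) < 5/2$.

For the second claim, consider the input in~(\ref{eq:outer}) and the random set $\mathcal{D} = \{i : \Gamma_i(S) \geq 1\}$. Put $\Pi_i = \exp \E[\log S_i | \mathcal{D}]$ if $i \in \mathcal{D}$, and $\Pi_i = 0$ otherwise. As $\Pi_i \leq \E[S_i | \mathcal{D}]$, this is a power schedule. Silencing the users outside $\mathcal{D}$ can only increase $\Gamma_j$ for $j \in \mathcal{D}$. Moreover, $\log \Gamma_j$ is concave in the logarithms of the powers, a fact familiar from power control~\cite{chiang}. Thus $\E[\log \Gamma_j(S) | \mathcal{D}] \leq \log \Gamma_j(\Pi)$ for $j \in \mathcal{D}$. Whether or not $j \in \mathcal{D}$, it follows that
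\begin{equation}
  \label{eq:mj}
  \E[\log(1 + \Gamma_j(S)) \,|\, \mathcal{D}] \leq \log 2 + \log(1 + \Gamma_j(\Pi)).
\end{equation}
Each $\Gamma_i$ is monotone in $S_j$, so $\mathcal{D}$ takes at most $K+1$ values once $S_{-j}$ is fixed. Given $S_{-j}$, the output $Y_j$ is equivalent to $Z = \log(1 + \Gamma_j(S)) + \log \xi$. Therefore
\[
  I(S_j; Y_j | S_{-j}, Q) \leq \log(K+1) + h(Z | \mathcal{D}) - 1 - \gamma.
\]
By~(\ref{eq:mj}), $\E[\,|Z| \,|\, \mathcal{D}] \leq 2.1\,(1 + \log(1 + \Gamma_j(\Pi)))$. We apply the maximum-entropy bound $h(Z) \leq \log(2e\, \E|Z|)$ conditionally on $\mathcal{D}$. Since $4.2\, e^{-\gamma} < e$, the right-hand side above is at most $\log(K+1) + 1 + \E[c(\Gamma_j(\Pi))]$.
\end{proof}

Draw an edge from $i$ to $j$ whenever $i \neq j$ and $g_{ji} > 0$. Call a set of users \emph{acyclic} if it contains no directed cycle, and let $\mathcal{P}$ be the convex hull of the indicator vectors of the acyclic sets.

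\begin{corollary}
Let $K$ and the gains be fixed, and let $B_i \geq P_i = P$ for all $i$. As $P \rightarrow \infty$, the Hausdorff distance between $\mathcal{C}$ and $(\log\log P)\, \mathcal{P}$ remains bounded.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:sinr}, we may work with $\mathcal{S}$. Number the users of an acyclic set so that its edges go from lower to higher numbers. Following the power chains of~\cite{lapidoth}, give the $m$th user the power $P^{m/K}$, and silence all users outside the set. Each user in the set then has $c(\Gamma_j) = \log\log P + O(1)$. Time sharing yields the convex hull.

Conversely, let $M \geq 1$ exceed $g_{jj}/g_{ji}$ for every edge from $i$ to $j$. If $\Gamma_j(s) > M$, then $s_j > s_i$ along every such edge. The set $\{j : \Gamma_j(s) > M\}$ is thus acyclic, and for any power schedule the probabilities $\theta_j = \Pr[\Gamma_j(\Pi) > M]$ form a point of $\mathcal{P}$. By the concavity of $c$ and the bound $c(x/\theta) \leq c(x) + \log(1/\theta)$ for $0 < \theta \leq 1$,
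\[
  \E[c(\Gamma_j(\Pi))] \leq c(M) + \theta_j\, c(g_{jj} P / \theta_j) \leq \theta_j \log\log P + O(1).
\]
Subsets of acyclic sets are acyclic, so $\mathcal{P}$ contains every nonnegative vector below $(\theta_1, \ldots, \theta_K)$. This completes the proof.
\end{proof}

\section{Exact Sum Capacity and Inputs With Two Mass Points}
\label{sec:exact}

We now assume that all peak limits are finite. Absorbing them into the gains, we take $B_i = 1$, so that $g_{jj}$ is the peak SNR of user $j$. The average power limits remain arbitrary. Put $a_{ji} = g_{ji}/g_{ii}$ for $i \neq j$ and $a_{jj} = 0$, and let
\begin{equation}
  \rho \triangleq 2 + \max_j g_{jj}, \qquad \alpha \triangleq \frac{1}{320\, \rho^{3/2}}.
\end{equation}

\begin{theorem}
\label{th:exact}
Let $B_i = 1$ for all $i$, and suppose that every row sum and every column sum of the matrix $(a_{ji})$ is at most $\alpha$. Then
\begin{equation}
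  \label{eq:sumcap}
  \max_{R \in \mathcal{C}} \sum_{j=1}^K R_j = \sup \sum_{j=1}^K I(S_j; Y_j | Q),
\end{equation}
the supremum being taken over all admissible inputs. If moreover $g_{jj} \leq 1$ for all $j$, it may be restricted to inputs with $S_i \in \{0, 1\}$ for all $i$.
\end{theorem}

The threshold is small (about $-32\;\mathrm{dB}$ at a peak SNR of $0\;\mathrm{dB}$), and we have not optimised its constant. The two assertions are proved in turn below.

\subsection{Dependence Across Time Does Not Help}

For a random vector $\bX \in \mathbb{C}^n$, let $\bar{\bX}$ have the same marginals and independent coordinates. The total correlation of $\bX$ is the divergence $\TC(\bX) = D(\bX \| \bar{\bX})$ between the two laws. Let $\Wa(\bX, \bX') = \inf \E\|\bX - \bX'\|^2$, with the infimum over all couplings, be the squared Wasserstein distance. For a random vector $\mathbf{v}$ of variances, let $\Ga(\mathbf{v})$ have coordinates which, given $\mathbf{v}$, are independent and $\mathcal{N}_{\mathbb{C}}(0, v_k)$. Scalars are added to vectors coordinatewise.

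Consider any code. Since the users are independent, $h(V_{j,k} | \bS_j) = h(V_{j,k} | S_{j,k})$, and hence
\begin{equation}
  \label{eq:tcid}
  I(\bS_j; \bV_j) = \sum_{k=1}^n I(S_{j,k}; V_{j,k}) - \TC(\bV_j) + \TC(\bV_j | \bS_j),
\end{equation}
where the last term is the average total correlation of the conditional law. All terms are finite. In view of~(\ref{eq:fano}), we obtain~(\ref{eq:sumcap}) if we show that
\begin{equation}
  \label{eq:goal}
  \sum_j \TC(\bV_j | \bS_j) \leq \sum_j \TC(\bV_j).
\end{equation}
In words, memory in a codebook must cost its owner at least as much as it saves the other users. We follow Polyanskiy and Wu~\cite{pw} in using transportation inequalities to replace the interference by a memoryless one.

Put $\bT_i = g_{ii} \bS_i$, $\bN_j = \sum_i a_{ji} \bT_i$, and $\bar{\bN}_j = \sum_i a_{ji} \bar{\bT}_i$, where the $\bar{\bT}_i$ are independent of each other and of the code. Then $\bV_j$ has the law of $\Ga(1 + \bN_j + \bT_j)$, and $\bar{\bV}_j$ that of $\Ga(1 + \bar{\bN}_j + \bar{\bT}_j)$. The coordinates of $\bN_j$ are at most $\alpha \rho \leq 1$, so all these variances lie in $[1, \rho]$. With $\tau = 1/(2\alpha) \geq 200 \rho$, define
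\begin{equation}
  d_i \triangleq \Wa\big(\Ga(\tau + \bT_i), \Ga(\tau + \bar{\bT}_i)\big), \qquad e_j \triangleq \sum_i a_{ji} d_i .
\end{equation}

We first bound the left-hand side of~(\ref{eq:goal}). Since $\tau \sum_i a_{ji} \leq \frac{1}{2}$, the vector $\Ga(\frac{1}{2} + \bN_j)$ has the law of the sum of the independent vectors $\sqrt{a_{ji}}\, \Ga(\tau + \bT_i)$ and of white Gaussian noise. The same holds with bars. Couple the corresponding summands optimally, and independently for different $i$. The differences have mean zero, so their second moments add, and
\begin{equation}
  \label{eq:ej}
  \Wa\big(\Ga(\tfrac{1}{2} + \bN_j), \Ga(\tfrac{1}{2} + \bar{\bN}_j)\big) \leq e_j .
\end{equation}
We add the remaining noise, of variance $\frac{1}{2}$, and apply Lemma~\ref{lem:transport}(i) of Appendix~B. For a given value of $\bS_j$, the desired signal is further independent Gaussian noise, which cannot increase the divergence. Thus
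\begin{equation}
  \label{eq:upper}
  \TC(\bV_j | \bS_j) \leq 2 e_j .
\end{equation}

We next bound $d_j$ in terms of $\TC(\bV_j)$. Let $\tilde{\bV}_j = \Ga(1 + \bar{\bN}_j + \bT_j)$. Adding a common independent vector does not increase $\Wa$, so~(\ref{eq:ej}) gives $\Wa(\tilde{\bV}_j, \bV_j) \leq e_j$. Lemma~\ref{lem:transport}(ii) gives $\Wa(\bV_j, \bar{\bV}_j) \leq \rho^2\, \TC(\bV_j)$. By the triangle inequality for $\sqrt{\Wa}$,
\[
  \Wa(\tilde{\bV}_j, \bar{\bV}_j) \leq 2 e_j + 2 \rho^2\, \TC(\bV_j).
\]
Add noise of variance $\rho$ to both vectors, and put $\boldsymbol{\Xi} = \rho + 1 + \bar{\bN}_j$, which has independent coordinates. Lemma~\ref{lem:transport}(i) then yields
\[
  \TC\big(\Ga(\boldsymbol{\Xi} + \bT_j)\big) \leq \frac{2}{\rho} \big( e_j + \rho^2\, \TC(\bV_j) \big).
\]
The interference is now memoryless, but it is not Gaussian. It is removed by Lemma~\ref{lem:lessnoisy} of Appendix~C, applied with $M = 2\rho$:
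\[
  \TC\big(\Ga(\tau + \bT_j)\big) \leq \Big( \frac{100 \rho}{\tau} \Big)^2 \TC\big(\Ga(\boldsymbol{\Xi} + \bT_j)\big).
\]
Finally, since $(\tau + \rho)^2/\tau \leq 1.02\, \tau$, Lemma~\ref{lem:transport}(ii) gives $d_j \leq 1.02\, \tau\, \TC(\Ga(\tau + \bT_j))$. We combine the last three bounds, recalling that $\tau = 1/(2\alpha)$, $\alpha^2 \rho^3 = 320^{-2}$, and $\rho \geq 2$:
\begin{equation}
  \alpha\, d_j \leq 40800\, \alpha^2 \rho \big( e_j + \rho^2\, \TC(\bV_j) \big) \leq 0.1\, e_j + 0.4\, \TC(\bV_j).
\end{equation}
The assumption on the column sums gives $\sum_j e_j \leq \alpha \sum_j d_j$. Hence $\sum_j e_j \leq \frac{4}{9} \sum_j \TC(\bV_j)$. Together with~(\ref{eq:upper}), this proves~(\ref{eq:goal}), and thereby~(\ref{eq:sumcap}).

\subsection{Optimality of Two Mass Points}

Assume now that all $g_{jj} \leq 1$. Fix a value of $Q$ and a user $i$. Let $\mu$ be the law of $S_i$, and $\mu'$ the law on $\{0, 1\}$ with the same mean. It is enough to show that $\sum_j I(S_j; Y_j)$ does not decrease when $\mu$ is replaced by $\mu'$, since this can then be done for each user and each value of $Q$ in turn.

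Give $S_i$ the law $(1 - \theta)\mu + \theta \mu'$. Let $f_j(y|s)$ be the density of $Y_j$ given $S_j = s$, let $f_j(y)$ be the density of $Y_j$, and put $\imath_j(s, y) = \log (f_j(y|s)/f_j(y))$. These densities are mixtures of exponential densities with means in $[1, 3]$, which justifies the differentiations under the integral sign below. We have
\begin{equation}
  \frac{\ud}{\ud\theta} \sum_j I(S_j; Y_j) = \int \sum_j \varphi_j \, \ud(\mu' - \mu), \qquad \varphi_j(s) \triangleq \E[\imath_j(S_j, Y_j) \,|\, S_i = s].
\end{equation}
A convex function lies below its chord, so this derivative is nonnegative if $\sum_j \varphi_j$ is convex on $[0, 1]$.

The second derivative in $y$ of the logarithm of a mixture of the densities $p(y|v)$ is the posterior variance of $1/v$. Here it lies in $[0, \frac{1}{9}]$, and hence $|\partial_y^2 \imath_j| \leq \frac{1}{9}$. If $\xi$ is exponential with mean one, then $\E[\xi^2] = 2$. For fixed $s$, the function $v \mapsto \E[\imath_j(s, v\xi)]$ therefore has a second derivative of magnitude at most $\frac{2}{9}$. It follows that $\varphi_j'' \geq -\frac{2}{9} g_{ji}^2$ for $j \neq i$, and that
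\[
  \varphi_i''(s) = \int \imath_i(s, y)\, \partial_s^2 f_i(y|s) \, \ud y + \int \frac{(\partial_s f_i(y|s))^2}{f_i(y|s)} \, \ud y
  \geq -\frac{2}{9}\, g_{ii}^2 + \frac{g_{ii}^2}{\mathrm{Var}(Y_i | S_i = s)},
\]
where the last term comes from the Cram\'er--Rao inequality. The interference variance lies in $[0, \alpha]$, so that $\mathrm{Var}(Y_i | S_i = s) \leq (2 + \alpha)^2 + \alpha^2 < 4.1$. Moreover, $\sum_{j \neq i} g_{ji}^2 \leq \alpha^2 g_{ii}^2$. Thus
\[
  \sum_j \varphi_j'' \geq g_{ii}^2 \Big( \frac{1}{4.1} - \frac{2}{9} (1 + \alpha^2) \Big) > 0,
\]
which completes the proof of Theorem~\ref{th:exact}.

In particular, if only the peak limits are active ($P_i \geq 1$), time sharing is not needed. In this low-SNR, weak-interference regime, the sum capacity is then a maximum over $K$ real parameters, namely the probabilities of the nonzero mass points.

\section{Conclusions}
\label{sec:conclusions}

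We determined the capacity region of the memoryless noncoherent Rayleigh-fading interference channel with single-antenna users to within one bit per user, uniformly in the number of users, the gains, and the powers. Treating interference as noise, with time sharing, attains this accuracy. We also gave an explicit approximation of the region and its shape at high SNR. For peak-limited inputs and sufficiently weak interference the same scheme attains the sum capacity exactly, with two mass points per user at peak SNR values of up to $0\;\mathrm{dB}$. Whether the exact result holds under average power constraints alone, and whether the true worst-case gap is smaller than one bit, are left open.

\appendix

\section*{Appendix A}

This appendix contains the estimate which completes the proof of Theorem~\ref{th:ineq}.

\begin{lemma}
\label{lem:J}
The function defined in~(\ref{eq:J}) satisfies $J(t_1, t_2) \leq 0$ for all $t_1, t_2 > 0$.
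\end{lemma}

\begin{proof}
$J$ is symmetric, and is unchanged when $t_1$ and $t_2$ are multiplied by a common factor. We may thus take $t_1 = 1$ and $t_2 = r \in (0, 1]$. From~(\ref{eq:kernels}),
\[
  \psi(y) \triangleq \frac{u_2}{u_1} = \left\{ \begin{array}{ll}
  1 & \mbox{if } y \leq r \\
  (y/r)\, e^{1 - y/r} & \mbox{if } r \leq y \leq 1 \\
  (1/r)\, e^{-y(1-r)/r} & \mbox{if } y \geq 1.
  \end{array} \right.
\]
For $y \geq r$, the derivative of $\log \psi$ lies between $-(1-r)/r$ and $0$, so that
\begin{equation}
  \label{eq:psi}
  e^{-(y - r)(1-r)/r} \leq \psi(y) \leq 1 \qquad (y \geq r).
\end{equation}
In particular $w = u_1 = e^{-y} b(y/r)$. Since $\log(1 + \psi) \geq \psi \log 2$ for $0 \leq \psi \leq 1$,
\begin{equation}
  \label{eq:J2}
  J \leq 2 \int q \log \frac{q}{u_1} \, \ud y - 2 \Big( 1 - \int u_1 \, \ud y \Big) - (\log 2) \int q\, \psi \, \ud y .
\end{equation}

We begin with the first two terms. Using $q \leq 1/(1+r)$ and $e^{-rx} \geq 1 - rx$, we get
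\begin{align*}
  \int q \log \frac{q}{u_1} \, \ud y &\leq r - \log(1 + r) + \frac{r}{1+r} \int_0^1 (x - 1 - \log x) \, \ud x \\
  &= r - \log(1+r) + \frac{r}{2(1+r)}, \\
  1 - \int u_1 \, \ud y &\geq r \int_0^1 (1 - rx)(1 - x e^{1-x}) \, \ud x = (3 - e)\, r - \Big(\frac{11}{2} - 2e\Big) r^2 .
\end{align*}
The first two terms of~(\ref{eq:J2}) therefore add up to at most $r \Phi(r)$, where
\[
  \Phi(r) = 2e - 4 - \frac{2 \log(1+r)}{r} + \frac{1}{1+r} + (11 - 4e)\, r .
\]
We have $\Phi(1) = \frac{15}{2} - 2e - 2\log 2 < 0.678$. Since $\frac{1}{r}\log(1+r) = \int_0^1 \frac{\ud x}{1 + rx}$, we also have
\[
  \Phi'(r) = \int_0^1 \frac{2x \, \ud x}{(1 + rx)^2} - \frac{1}{(1+r)^2} + 11 - 4e \geq 11 - 4e > \frac{1}{8}.
\]
With $z = 1 - r$, it follows that $\Phi(r) \leq 0.678 - z/8$.

For the last term of~(\ref{eq:J2}), we use~(\ref{eq:psi}) and then $e^{-r/(1+r)} \leq \frac{1+r}{1+2r}$:
\[
  \int q\, \psi \, \ud y \geq 1 - e^{-r/(1+r)}\, \frac{1 - r^2}{1 + r - r^2}
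  \geq r \bigg[ 1 - \frac{(1 - r)(2r^2 - 1)}{(1 + 2r)(1 + r - r^2)} \bigg].
\]
For $r \leq 1$ we have $1 + r - r^2 \geq 1$ and $2r^2 - 1 \leq (r - \frac{2}{3})(1 + 2r)$. The bracket is thus at least $1 - z \max\{\frac{1}{3} - z, 0\}$. As $\log 2 > 0.693$,
\[
  \frac{J}{r} \leq -0.015 - \frac{z}{8} + 0.693\, z \max\Big\{\frac{1}{3} - z,\, 0\Big\}.
\]
This is clearly negative for $z \geq \frac{1}{3}$. For $z < \frac{1}{3}$ it equals $-(0.015 - 0.106\, z + 0.693\, z^2)$, which is negative because $0.106^2 < 4 \cdot 0.015 \cdot 0.693$.
\end{proof}

\section*{Appendix B}

This appendix records the two relations between divergence and Wasserstein distance used in Sec.~\ref{sec:exact}. The first is standard. The second is a consequence of Talagrand's inequality~\cite{talagrand}, which in our normalisation states that $\Wa(\bX, \mathbf{W}) \leq D(\bX \| \mathbf{W})$ for every $\bX$ when $\mathbf{W}$ has independent $\mathcal{N}_{\mathbb{C}}(0,1)$ coordinates.

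\begin{lemma}
\label{lem:transport}
Let $\bX$ and $\bX'$ be random vectors in $\mathbb{C}^n$ with finite second moments.
\begin{enumerate}
\item[(i)] If $\mathbf{W}$ is as above and independent of both, and $\sigma > 0$, then
\[
  D(\bX + \sigma \mathbf{W} \| \bX' + \sigma \mathbf{W}) \leq \Wa(\bX, \bX')/\sigma^2 .
\]
\item[(ii)] If $\bX' = \Ga(\mathbf{v})$, where the coordinates of $\mathbf{v}$ are independent and lie in $[v_-, v_+] \subset (0, \infty)$, then $\Wa(\bX, \bX') \leq (v_+^2/v_-)\, D(\bX \| \bX')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For deterministic vectors, (i) holds with equality. The general case follows by averaging over a coupling, divergence being jointly convex.

For (ii), let $H_k(y) = -\log \E[e^{-y/v_k}]$. Then $H_k(0) = 0$, $1/v_+ \leq H_k' \leq 1/v_-$, and $H_k(|X_k'|^2)$ is exponential with mean one. Consider the bijection of $\mathbb{C}$ which preserves the phase and sends the magnitude $x$ to $m_k(x) = (H_k^{-1}(x^2))^{1/2}$. It carries $\mathcal{N}_{\mathbb{C}}(0,1)$ to the law of $X_k'$. We have $\sqrt{v_-} \leq m_k(x)/x \leq \sqrt{v_+}$ and $0 \leq m_k'(x) \leq v_+\, x/m_k(x)$, so this map is Lipschitz with constant $v_+/\sqrt{v_-}$. The product of these maps has the same Lipschitz constant and, being a bijection, preserves divergence. It remains to apply Talagrand's inequality to the preimages of $\bX$ and $\bX'$.
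\end{proof}

\section*{Appendix C}

This appendix shows that a channel with bounded memoryless interference is less noisy, in the sense of K\"orner and Marton~\cite{korner}, than a channel with sufficiently strong Gaussian noise. The comparison is uniform in the law of the interference.

\begin{lemma}
\label{lem:lessnoisy}
Let $\bT$ be a random vector in $[0, g]^n$. Let $\boldsymbol{\Xi}$ be independent of $\bT$, with independent positive coordinates which are bounded away from zero and satisfy $\Xi_k + g \leq M$. If $\tau \geq 50 M$ and $\eta = (50 M/\tau)^2$, then
\[
  \TC\big(\Ga(\tau + \bT)\big) \leq \eta\, \TC\big(\Ga(\boldsymbol{\Xi} + \bT)\big).
\]
\end{lemma}

\begin{proof}
By scaling, we may take $M = 1$. The phases being independent and uniform, we may work with the energies $Y_k$ and $Z_k$, which are exponential with conditional means $\Xi_k + T_k$ and $\tau + T_k$ respectively. We take them to be independent given $\bT$.

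Consider first one coordinate, and two laws $\mu$ and $\nu$ on $[0, g]$ for $T$. Denote the corresponding densities of $Y$ by $f_\mu, f_\nu$, and those of $Z$ by $\tilde{f}_\mu, \tilde{f}_\nu$. We claim that
\begin{equation}
  \label{eq:single}
  D(\tilde{f}_\mu \| \tilde{f}_\nu) \leq \eta\, \delta^2, \qquad \mbox{where } \delta^2 \triangleq D(f_\mu \| f_\nu).
\end{equation}
Under either law, $\E[Y^m] = m!\, \E[(\Xi + T)^m] \leq m!$. We also have $\int (\sqrt{f_\mu} - \sqrt{f_\nu})^2 \, \ud y \leq \delta^2$. The Cauchy--Schwarz inequality thus gives
\[
  \Big| \int y^m (f_\mu - f_\nu) \, \ud y \Big| \leq 2 \delta \sqrt{(2m)!} \leq 2\delta\, 2^m m! .
\]
The $m$th moments of $\Xi + T$ under the two laws hence differ by at most $2\delta\, 2^m$. Consequently, the entire functions $F(z) = \int e^{zt} \, \ud(\mu - \nu)(t)$ and $\Lambda(z) = \E[e^{z \Xi}]$ satisfy
\[
  |F(z) \Lambda(z)| \leq 2\delta\, e^{2|z|}, \qquad |\Lambda(z)| \leq e^{|z|}, \qquad \Lambda(0) = 1.
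\]
If $F$ vanishes identically, then $\mu = \nu$ and there is nothing to prove. Otherwise, let $|z| = r > 0$, and let $\langle \cdot \rangle$ denote the average over the circle of radius $2r$ against the Poisson kernel at $z$. This kernel is at most $3$. On that circle, $2r - \log|\Lambda|$ is nonnegative, and by Jensen's formula its uniform average is at most $2r$. Since $\log|F|$ is subharmonic,
\[
  \log|F(z)| \leq \langle \log|F\Lambda| \rangle - 2r + \langle 2r - \log|\Lambda| \rangle \leq \log(2\delta) + 8r .
\]
Let $c_m = F^{(m)}(0) = \int t^m \, \ud(\mu - \nu)(t)$, so that $c_0 = 0$. For $m \geq 1$, Cauchy's estimate with $r = m/8$ and the bound $m! \leq e \sqrt{m}\, (m/e)^m$ give $|c_m| \leq 2e\, \delta \sqrt{m}\, 8^m$.

For $t, t' \in [0, 1]$, we have $p(y | \tau + t) \geq \frac{\tau}{\tau + 1}\, p(y|\tau)$ and
\[
  \int_0^\infty \frac{p(y | \tau + t)\, p(y | \tau + t')}{p(y | \tau)} \, \ud y = \frac{1}{1 - t t'/\tau^2} = \sum_{m=0}^\infty \frac{(t t')^m}{\tau^{2m}} .
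\]
Bounding the divergence by the $\chi^2$-divergence, we obtain
\[
  D(\tilde{f}_\mu \| \tilde{f}_\nu) \leq \frac{\tau + 1}{\tau} \sum_{m=1}^\infty \frac{c_m^2}{\tau^{2m}}
  \leq \frac{\tau + 1}{\tau} \cdot \frac{256\, e^2}{(1 - 64/\tau^2)^2} \cdot \frac{\delta^2}{\tau^2}.
\]
For $\tau \geq 50$, the coefficient of $\delta^2/\tau^2$ is below $2500$. This proves~(\ref{eq:single}).

By~(\ref{eq:single}), $I(O; Z_k | O') \leq \eta\, I(O; Y_k | O')$ whenever $(O, O') \rightarrow T_k \rightarrow (Y_k, Z_k)$ is a Markov chain. Therefore
\[
  \TC\big(\Ga(\tau + \bT)\big) = \sum_k I(Z_1, \ldots, Z_{k-1}; Z_k) \leq \eta \sum_k I(Z_1, \ldots, Z_{k-1}; Y_k).
\]
In the $k$th term we now replace $Z_l$ by $Y_l$, for $l = 1, \ldots, k-1$ in turn. At each step we apply the same inequality at coordinate $l$, with $O = Y_k$ and $O' = (Y_1, \ldots, Y_{l-1}, Z_{l+1}, \ldots, Z_{k-1})$. The Markov condition holds because the coordinates of $\boldsymbol{\Xi}$ are independent. As $\eta \leq 1$, no replacement decreases the mutual information. We arrive at the bound $\eta \sum_k I(Y_1, \ldots, Y_{k-1}; Y_k) = \eta\, \TC(\Ga(\boldsymbol{\Xi} + \bT))$.
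\end{proof}

\end{document}
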